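\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue}
\algsetup{linenodelimiter=.}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{operation}[theorem]{Operation}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Filter}{\textnormal{\textsc{Filter}}}

\begin{document}
\title{Minimum-weight Spanning Trees in $O(1)$ Rounds\\ on the Congested Clique: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pemmaraju and Sardeshmukh (2014) proved that a \emph{minimum spanning tree (MST)} of an $n$-vertex graph with $O(\log n)$-bit weights can be found in $O(\log\log\log n)$ rounds of the Congested Clique, with high probability.
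Later work lowered the bound to $O(1)$ rounds, and Nowicki (STOC 2021) removed the randomness.
All of these proofs reduce MST to about $\sqrt n$ simultaneous connectivity problems, and all rely on Lenzen's routing protocol.

This paper gives a short, direct proof of the deterministic $O(1)$ bound, and hence of the original theorem.
Edges are grouped by their position in the sorted adjacency lists of their endpoints.
We show that edges in position at least $k$ at both endpoints can be filtered as though the graph had at most $2n/k$ vertices.
Filtering twice leaves at most $3n$ edges, among which is the MST.
The only outside fact used is the correctness of Kruskal's algorithm.
\end{abstract}

\section{Introduction}
In the \emph{Congested Clique} model, $n$ nodes compute in synchronous rounds, and in each round every node may send a separate $O(\log n)$-bit message to every other node.
In the \emph{minimum spanning tree (MST)} problem the nodes are the vertices of a weighted graph.
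Each node starts with the weights of its own edges, and all nodes must learn an MST.
A node can receive only $O(n)$ of the $\Theta(n^2)$ edges in a round, so the difficulty lies in discarding almost all edges on the basis of partial views of the graph.

Lotker et al.~\cite{lotker} solved the problem deterministically in $O(\log\log n)$ rounds.
Pemmaraju and Sardeshmukh~\cite{ps} obtained $O(\log\log\log n)$ rounds with probability at least $1-1/n$, using a cut-sampling theorem.
Hegeman et al.~\cite{hegeman} proved the same bound using graph sketches.
Ghaffari and Parter~\cite{gp} then reached $O(\log^* n)$ rounds, and Jurdzi\'nski and Nowicki~\cite{jn} reached $O(1)$ rounds, both with randomization.

The simplest earlier proof of the theorem of~\cite{ps} that we know of is Nowicki's deterministic $O(1)$-round algorithm~\cite{nowicki}, which is also the work closest to ours.
It uses Lenzen's routing protocol~\cite{lenzen} throughout and has four layers.
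\begin{enumerate}
\item The graph is thinned to $O(n^{3/2})$ edges by Korhonen's sparsification~\cite{korhonen}.
\item These edges are sorted across the network, and prefixes of the sorted list define $O(\sqrt n)$ connectivity instances, as in~\cite{ps,hegeman}.
\item Each instance is contracted and divided into $O(\log n)$ subgraphs. These are sparsified by splitting vertices of high degree and applying a variant of Korhonen's method.
\item The instances are shown to be solvable simultaneously within the available bandwidth.
\end{enumerate}
Random $k$-out sampling, analyzed by Holm et al.~\cite{holm} and recently for all $k\ge2$ by Chen and Chen~\cite{chen}, offers another approach to the third layer.
Those theorems concern unweighted graphs, so they leave the reduction from MST in place.

The proof given here works on the weighted graph directly.
It has no preliminary sparsification, no distributed sorting, no connectivity instances and no probability, and it does not need Lenzen's protocol.
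It consists of one lemma on clusters, one on filtering and one on relaying messages, each proved in a few lines.

\subsection{Main Results}
For $O(\log n)$-bit edge weights, we prove the following.
\begin{itemize}
\item A deterministic algorithm makes an MST known to every node in $O(1)$ rounds (Theorem~\ref{thm:main}).
If the IDs are $1,\dots,n$ and a message can hold one weight and three IDs, it takes ten rounds.
This implies the main theorem of~\cite{ps}.
\item The same algorithm finds a minimum spanning forest of any graph on the $n$ nodes.
It therefore also solves the Connectivity Verification problem of~\cite{ps} (Corollary~\ref{cor:conn}).
\end{itemize}
The deterministic $O(1)$ bound is Nowicki's; our contribution is the algorithm and its proof.
Nowicki also bounds the total communication in terms of the number of input edges, which we do not address.

\subsection{Filtering in the Congested Clique Model}
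\paragraph{Filtering and contraction.}
A node that holds some of the edges may replace them by their minimum spanning forest without losing an MST edge.
This is the \emph{filtering} method of Lattanzi et al.~\cite{lattanzi}.
By itself it guarantees no progress when a node holds only $n$ edges, since a forest can have $n-1$ edges.
It becomes useful once there are few vertices.
In unweighted graphs, Jurdzi\'nski and Nowicki~\cite{jn} achieve this by a contraction, based on attaching each vertex to a neighbor of highest degree, that leaves the vertices of degree at least $k$ in at most $n/k$ components.
Nowicki~\cite{nowicki} exploits this for all powers of two $k$ at once and sums a geometric series.
We borrow that plan.

\paragraph{Ranks in place of degrees.}
With weights, arbitrary edges cannot be contracted, which is why the earlier proofs pass to unweighted instances.
Our observation is that the degree of a vertex can be replaced by the \emph{rank} of an edge in that vertex's sorted adjacency list.
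Where~\cite{ps} classifies an edge by the smaller of two degrees, we use the smaller of two ranks.
For each power of two $k$ we form at most $2n/k$ clusters.
They need not be subtrees of the MST, but contracting them is harmless when filtering edges of rank at least $k$.

In forming clusters, a vertex defers to a vertex of smaller radius whose neighborhood overlaps its own.
This idea is familiar from facility location~\cite{sta} and density nets~\cite{cdg}.
We apply it to shells instead of balls, so that at each node different values of $k$ use different links.

\subsection{Preliminaries}\label{sub:prelim}
\paragraph{Model.}
The nodes are $V=\{1,\dots,n\}$, where $n\ge2$.
(Other $O(\log n)$-bit IDs can be exchanged and renumbered in one extra round.)
A message holds at most one edge weight and three numbers from $\{1,\dots,n\}$, and its receiver knows the sender.
A node may also send a message to itself.

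\paragraph{MST problem.}
As in~\cite{ps}, the input is a clique $G=(V,E)$ with $O(\log n)$-bit weights, where the symbol $\infty$ is allowed as a weight.
To break ties, let $wt(e)$ for $e=\{u,v\}$ be the triple consisting of the weight of $e$, $\min\{u,v\}$ and $\max\{u,v\}$.
Triples are compared lexicographically, and \emph{lighter} always means strictly smaller in this order.

\paragraph{Kruskal's algorithm.}
Kruskal's algorithm~\cite{kruskal} starts from the partition of $V$ into singletons and scans the edges from lightest to heaviest.
If the endpoints of an edge lie in different parts, it keeps the edge and merges the two parts.
Otherwise it discards the edge.
Its output on $G$ is an MST, which we call $T$.
When $e$ is scanned, the parts are the connected components formed by the edges lighter than $e$.
This gives the \emph{cycle property}: if the endpoints of $e$ are joined by a walk of edges lighter than $e$, then $e\notin T$.

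\section{MST-Preserving Rank-Based Filtering}\label{sec:filter}
This section describes a set of at most $3n$ edges that contains $T$.
It involves no communication.

\begin{definition}[rank, scale]
For $1\le i\le n-1$, let $\{v,v[i]\}$ be the $i$-th lightest edge at $v$, and write $\rank_v(\{v,v[i]\})=i$.
The \emph{rank} of $e=\{u,v\}$ is $\min\{\rank_u(e),\rank_v(e)\}$, and $E_i$ is the set of edges of rank $i$.
A \emph{scale} is a number $k\in\{1,2,4,\dots\}$ with $k\le n-1$.
For a scale $k$, put
\[
Q_k=\{i \mid k\le i<2k,\ i\le n-1\},\qquad b_k=\min\{n,\lfloor 2n/k\rfloor\}.
\]
\end{definition}
\noindent
The sets $E_i$ partition $E$, and the sets $Q_k$ partition $\{1,\dots,n-1\}$.
Moreover,
\begin{equation}\label{eq:budget}
|Q_k|\cdot b_k\le 2n
\qquad\text{and}\qquad
\sum_{\text{scales }k} b_k\le n+\Bigl(n+\frac n2+\frac n4+\cdots\Bigr)=3n .
\end{equation}

\subsection{The Cluster Counting Lemma}
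\begin{definition}[radius, shell, parent]
Fix a scale $k$.
The \emph{radius} of $v$ is $r_k(v)=wt(\{v,v[k]\})$.
The \emph{key} of $v$ is the pair $(r_k(v),v)$, and keys are compared lexicographically.
The \emph{shell} of $v$ is
\[
S_k(v)=\{v[i]\mid k/2\le i<k\}\quad\text{if } k\ge2,\qquad S_1(v)=\{v\}.
\]
The \emph{parent} $p_k(v)$ is the vertex of smallest key among all $u$ with $S_k(u)\cap S_k(v)\ne\emptyset$.
\end{definition}
\noindent
The vertex $v$ is itself a candidate for $p_k(v)$.
So either $p_k(v)=v$, in which case we call $v$ a \emph{leader}, or $p_k(v)$ has a smaller key than $v$.
Following parents from $v$ therefore ends at a leader, denoted $\ell_k(v)$.
The vertices that share a leader form a \emph{$k$-cluster}.

\begin{lemma}[cluster counting]\label{lem:cluster}
For every scale $k$:
(i) there are at most $b_k$ $k$-clusters, and
(ii) every vertex $v$ is joined to $\ell_k(v)$ by a walk, possibly empty, whose edges are all lighter than $r_k(v)$.
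\end{lemma}
\begin{proof}
For $k=1$ every vertex is a leader and both claims hold. Let $k\ge2$.

(i) If the shells of two distinct vertices meet, then the vertex with the larger key is not a leader.
Hence the shells of the leaders are disjoint.
Each has $k/2$ vertices, so there are at most $\lfloor 2n/k\rfloor=b_k$ leaders.

(ii) Consider a step from $u$ to $u'=p_k(u)$ on the way from $v$ to $\ell_k(v)$, and choose $x\in S_k(u)\cap S_k(u')$.
The edge $\{u,x\}$ is lighter than $r_k(u)$, and the edge $\{x,u'\}$ is lighter than $r_k(u')$.
Since keys decrease along the way, $r_k(u')\le r_k(u)\le r_k(v)$.
Concatenating the walks $u,x,u'$ over all steps proves the claim.
\end{proof}

\subsection{Filtering Edges of High Rank}
\begin{operation}[filtering]
For a scale $k$ and $A\subseteq E$, run Kruskal's algorithm on $A$, starting from the partition of $V$ into $k$-clusters instead of singletons.
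The set of edges kept is $\Filter_k(A)$.
\end{operation}

\begin{lemma}[filtering]\label{lem:filter}
Let $k$ be a scale and let $A$ be a set of edges of rank at least $k$.
Then $\Filter_k(A)$ has at most $b_k$ edges and contains $A\cap T$.
\end{lemma}
\begin{proof}
Each kept edge reduces the number of parts by one, so the size bound follows from Lemma~\ref{lem:cluster}(i).

Suppose that $e=\{u,v\}\in A$ is discarded.
Then $u$ and $v$ are in the same part when $e$ is scanned.
So there are kept edges $\{x_1,y_1\},\dots,\{x_t,y_t\}$, with $t\ge0$ and all lighter than $e$, such that each of the pairs
\[
(u,x_1),\ (y_1,x_2),\ \dots,\ (y_t,v)
\]
lies within a single $k$-cluster. (If $t=0$, the only pair is $(u,v)$.)

Every vertex $z$ in these pairs is an endpoint of an edge $f\in A$ with $wt(f)\le wt(e)$.
Since $\rank_z(f)\ge k$, we have $r_k(z)\le wt(f)\le wt(e)$.
By Lemma~\ref{lem:cluster}(ii), the two vertices of each pair are thus joined, through their common leader, by a walk of edges lighter than $e$.
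These walks and the edges $\{x_j,y_j\}$ form a walk from $u$ to $v$ of edges lighter than $e$.
By the cycle property, $e\notin T$.
\end{proof}

We now filter twice, first within each rank and then within each scale:
\[
F_i=\Filter_k(E_i)\quad\text{for } i\in Q_k,
\qquad\qquad
H_k=\Filter_k\Bigl(\,\bigcup_{i\in Q_k}F_i\Bigr).
\]

\begin{theorem}\label{thm:filter}
For every scale $k$ and every $i\in Q_k$, the sets $F_i$ and $H_k$ have at most $b_k$ edges each.
The set $H=\bigcup_k H_k$ has at most $3n$ edges, and Kruskal's algorithm on $(V,H)$ returns $T$.
\end{theorem}
\begin{proof}
Every edge passed to $\Filter_k$ has rank at least $k$, so Lemma~\ref{lem:filter} applies to every call.
Together with~\eqref{eq:budget}, it gives the size bounds.
It also shows that an edge of $T$ of rank $i\in Q_k$ survives into $F_i$ and then into $H_k$.
Hence $T\subseteq H$.
The scan of $H$ therefore differs from the scan of $E$ only by omitting discarded edges, and it has the same output.
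\end{proof}

\section{Exact MST via Rank-Based Filtering}\label{sec:mst}
In Algorithm~\ref{alg:mst}, node $i$ computes $F_i$, node $k$ computes $H_k$, and then every node computes $T$.
It remains to show that Steps 1, 2, 4 and 6, the only ones that communicate, take $O(1)$ rounds for all scales together.

\begin{algorithm}[H]
\caption{\textsc{Rank-MST}\label{alg:mst}}
\begin{algorithmic}[1]
\REQUIRE A weighted clique $G$, where each node knows the weights of its edges.
\ENSURE Every node knows the MST $T$.
\STATE Each node $v$ finds the ranks of its edges and its parent $p_k(v)$ for every scale $k$.
\STATE For every scale $k$ and $i\in Q_k$, each node $v$ sends $p_k(v)$ to node $i$, together with the weighted edge $\{v,v[i]\}$ if this edge has rank $i$.
\STATE For every scale $k$, each node $i\in Q_k$ computes $F_i$ locally.
\STATE For every scale $k$, the sets $F_i$ with $i\in Q_k$ are relayed to node $k$.
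\STATE For every scale $k$, node $k$ computes $H_k$ locally.
\STATE The sets $H_k$ are relayed to all nodes.
\RETURN the output of Kruskal's algorithm on $(V,H)$, computed locally at each node.
\end{algorithmic}
\end{algorithm}

\subsection{Computing Ranks and Clusters}
\begin{lemma}\label{lem:parents}
Steps 1--3 can be carried out in three rounds.
Afterwards each node $i\in Q_k$ knows the $k$-clusters and $F_i$.
\end{lemma}
\begin{proof}
In the first round each node $v$ sends the number $i$ to $v[i]$, for every $i$, so both endpoints of each edge learn its rank.
If $v[i]\in S_k(v)$ for a scale $k\ge2$, then $v$ attaches $r_k(v)$ to this message.
There is at most one such $k$, and the receiver can infer it, since $k$ must be the smallest power of two exceeding $i$.

For every scale $k\ge2$, each node $x$ now knows the keys of all $v$ with $x\in S_k(v)$.
In the second round it returns the smallest of these keys to each such $v$.
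Each message of the first round gets at most one reply.
The smallest key that $v$ receives from $S_k(v)$ is, by definition, the key of $p_k(v)$.
As $p_1(v)=v$, this completes Step~1.

Step~2 sends one message from each $v$ to each $i\le n-1$, so it takes one round.
An edge of rank $i$ equals $\{v,v[i]\}$ for at least one of its endpoints $v$, so node $i\in Q_k$ receives all of $E_i$.
It also receives $p_k(v)$ for every $v$, and these parents determine the $k$-clusters.
It can therefore compute $F_i$.
\end{proof}

\subsection{Parallel Relaying in Algorithm \textsc{Rank-MST}}
Steps 4 and 6 use the standard device of spreading messages evenly over intermediate nodes.
Bounds on the loads are known in advance, so a fixed schedule suffices.

\begin{lemma}[relaying]\label{lem:relay}
Let $P_1,\dots,P_s$ be disjoint sets of senders, let $D_1,\dots,D_s$ be disjoint sets of receivers, and let $c$ be a positive integer.
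Suppose that each sender $x$ holds at most $\beta(x)$ messages, where $\beta(x)\le n$ is an integer, and that $\sum_{x\in P_j}\beta(x)\le cn$ for every $j$.
If all nodes know these sets and $\beta$, then in $c+1$ rounds, for all $j$ simultaneously, every node of $D_j$ can learn all messages held in $P_j$.
\end{lemma}
\begin{proof}
For each $j$, assign to the senders $x\in P_j$, in order of ID, consecutive disjoint intervals of $\beta(x)$ numbers from $\{1,\dots,cn\}$.
Each sender gives its messages distinct numbers from its interval, and sends the message numbered $a$ to the node congruent to $a$ modulo $n$.
The intervals have length at most $n$, so this takes one round.
Every node now holds at most $c$ messages from each $P_j$.
It sends them, one per round, to all nodes of $D_j$.
The sets $D_j$ are disjoint, so different values of $j$ use different links, and $c$ rounds suffice.
\end{proof}

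\begin{theorem}\label{thm:main}
On an $n$-node Congested Clique with $O(\log n)$-bit edge weights, Algorithm \textsc{Rank-MST} deterministically makes an MST known to every node in $O(1)$ rounds.
Under the conventions of Subsection~\ref{sub:prelim}, it takes ten rounds.
\end{theorem}
\begin{proof}
Steps 1--3 take three rounds by Lemma~\ref{lem:parents}.

For Step~4, apply Lemma~\ref{lem:relay} with sender set $Q_k$ and receiver set $\{k\}$ for each scale $k$, with $\beta(i)=b_k$ for $i\in Q_k$, and with $c=2$.
This takes three rounds.
Since $k\in Q_k$, node $k$ already knows the $k$-clusters and can perform Step~5.

For Step~6, apply Lemma~\ref{lem:relay} with the set of all scales as the only sender set and $V$ as its receiver set, with $\beta(k)=b_k$, and with $c=3$.
This takes four rounds.

In both applications the hypotheses hold by Theorem~\ref{thm:filter} and~\eqref{eq:budget}.
After $3+3+4=10$ rounds every node knows $H$, and by Theorem~\ref{thm:filter} it outputs $T$.
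\end{proof}

\begin{corollary}\label{cor:conn}
For any simple graph on $V$, unweighted or with finite $O(\log n)$-bit weights, all nodes can learn a minimum spanning forest deterministically in $O(1)$ rounds.
In particular, they can decide whether the graph is connected.
\end{corollary}
\begin{proof}
Give unweighted edges weight $1$ and non-edges weight $\infty$, and apply Theorem~\ref{thm:main}.
Kruskal's algorithm scans the edges of the given graph first, so the edges of $T$ of finite weight form a minimum spanning forest of that graph.
\end{proof}

\end{document}
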